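# The Price of Testing Few Distinct Arms in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In drug design, a compound must be synthesized once before it can be assayed repeatedly. We therefore study best-arm identification in a $d$-dimensional generalized linear bandit when at most $m$ distinct arms may be pulled. The price of this restriction is the worst-case factor by which it inflates the instance-optimal number of pulls at high confidence. For logistic and Poisson rewards, we prove that the price is finite if and only if $m\ge 2d$, although $d$ arms suffice in the linear model. We then find its exact limit when $d$ grows and $m/d\to\beta$. The limit is $(1-\beta^{-1/2})^{-2}$ in the linear model and, for $\beta>2$, $(1-(\beta-1)^{-1/2})^{-2}$ in the logistic model. A single equation in the slope ratio of the inverse link function interpolates between the two.

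**Key words:** best arm identification, generalized linear bandits, experimental design, spectral sparsification

## 1. Introduction

In best-arm identification, a decision maker samples noisy alternatives until it can name a nearly optimal one with high confidence. In a generalized linear bandit, the mean reward of arm $a$ is $\mu(\theta^\top x^a)$. The feature vector $x^a\in\mathbb R^d$ and the inverse link function $\mu$ are known, and the parameter $\theta$ is not. Because the arms share $\theta$, an arm can be ruled out, or even selected, without being pulled.

Kazerouni and Wein (2019) introduced this problem as a model of drug design, and observed in simulations that their algorithm can stop before it has tried every compound. Their application has a second cost, which their objective does not count. The first pull of an arm requires making a molecule, whereas a later pull only repeats an assay. We ask how many molecules must be made if the number of assays is to stay close to the smallest possible.

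Any $d$ linearly independent arms determine $\theta$. However, the information in a pull is proportional to the slope $\dot\mu(\theta^\top x^a)$, so the arms worth making depend on $\theta$. Some arms must be chosen before $\theta$ is known, and these may land on a flat part of $\mu$.

**Literature Review.** The optimal number of pulls at high confidence was characterized by Garivier and Kaufmann (2016) and, when several answers are acceptable, by Degenne and Koolen (2019). For linear bandits, the algorithms of Soare et al. (2014) and Xu et al. (2018) were followed by nearly optimal and asymptotically optimal ones (Fiez et al. 2019, Jedra and Proutiere 2020). For logistic bandits, Jun et al. (2021) confined the smallest slope of $\mu$ to an additive term, and Ochoa Rivera and Tewari (2024) studied the high-confidence limit. Cost-aware formulations (Kanarios et al. 2024, Li and Cheung 2026) charge for every pull. We know of no earlier work that determines the effect of a limit on distinct arms.

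The closest results concern rounding a *known* experimental design. They build on the barrier method of Batson et al. (2012) and on interlacing polynomials. Lau et al. (2024) show that $m\ge d$ support points can dominate any given information matrix if the number of measurements is multiplied by $(1-\sqrt{(d-1)/m})^{-2}$. Related lower bounds appear in Srivastava and Trevisan (2018) and Nikolov et al. (2022). At the other extreme, spectral spanners (Indyk et al. 2020) choose the whole support without seeing the target design, and lose a factor of about $d$. Our problem lies between these two, because the target is learned from arms that count against the limit.

**Our Contribution.** Let $\gamma$ be the ratio of the largest slope of $\mu$ to the smallest. We show that the price of using at most $m$ arms is at most $P$ whenever

$$d\Big(1-\sqrt{\gamma/P}\Big)_+^2+(m-d)\Big(1-\sqrt{1/P}\Big)^2\ \ge\ d-1. \tag{1}$$

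The first term accounts for $d$ arms chosen before any data are seen, and the second for the remaining arms. Learning $\theta$ and then applying the rounding result of Lau et al. (2024) gives only the second term, which cannot satisfy (1) when $m<2d$. The first term comes from a new two-stage rounding result. For $\gamma=1$, it matches their guarantee even though $d$ support points are committed in advance.

We prove two lower bounds that apply to every adaptive, randomized strategy. First, for logistic and Poisson rewards, no finite price is possible with $2d-1$ arms. Second, (1) is asymptotically exact, constant included, for every $\mu$ whose slope tends to its infimum in both tails. In this limit, the logistic model needs $(1+o(1))d$ more compounds than the linear model to reach the same price.

Section 2 defines the price, and Section 3 presents the algorithm. The upper and lower bounds are proved in Section 4. Section 5 evaluates them numerically, and Section 6 concludes.

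## 2. Problem Formulation

There are $K$ arms, whose feature vectors $x^1,\dots,x^K$ span $\mathbb R^d$, $d\ge2$, and satisfy $\|x^a\|\le L$. The unknown parameter lies in $\Theta=\{\theta:\|\theta\|\le S\}$. A *basis* is a set of $d$ arms with linearly independent features.

A pull of arm $a$ returns an independent reward $r$ with density $\exp(zr-\psi(z))$, where $z=\theta^\top x^a$. The reference measure is fixed and not concentrated at a point, and $\psi$ is finite on $\mathbb R$. The mean is $\mu(z)=\psi'(z)$ and the variance is $\dot\mu(z)>0$. The linear (Gaussian), logistic and Poisson models are all of this form.

Let $c_\mu$ and $k_\mu$ be the minimum and maximum of $\dot\mu$ on $[-SL,SL]$. Let $\gamma_\mu=\sup_{\mathbb R}\dot\mu/\inf_{\mathbb R}\dot\mu\in[1,\infty]$, so that $k_\mu/c_\mu\le\gamma_\mu$. By Taylor's theorem, the Kullback–Leibler divergence between the rewards of arm $a$ under $\theta$ and $\theta'$ is

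$$D_a(\theta,\theta')=\tfrac12\,\dot\mu(\zeta)\big((\theta'-\theta)^\top x^a\big)^2 \tag{2}$$

for some $\zeta$ between $\theta^\top x^a$ and $\theta'^\top x^a$.

Fix a tolerance $\epsilon>0$. Arm $i$ is *bad* for $\theta$ if $\max_j\mu(\theta^\top x^j)-\mu(\theta^\top x^i)\ge\epsilon$. Let $\Theta_i\subseteq\Theta$ be the compact set of parameters for which $i$ is bad. Following Kazerouni and Wein (2019), a strategy is *$(\epsilon,\delta)$-optimal* if, for every $\theta\in\Theta$, it stops almost surely and returns a bad arm with probability at most $\delta$. We write $\tau$ for its total number of pulls.

An *allocation* is a vector $n\in\mathbb R_+^K$, and its mass is $|n|=\sum_an_a$. It *certifies* arm $i$ at $\theta$ if

$$\sum_a n_aD_a(\theta,\theta')\ge1\qquad\text{for all }\theta'\in\Theta_i.$$

Let $T_A(\theta)$ be the least mass of an allocation that is supported on $A\subseteq[K]$ and certifies some arm at $\theta$. Our benchmark is $T^*(\theta)=T_{[K]}(\theta)$. This is the characteristic time of Degenne and Koolen (2019), which governs $\mathbb E_\theta\tau/\log(1/\delta)$ as $\delta\to0$ when all arms may be used. Our proofs use only its definition.

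**Definition 1.** A number $P$ is *achievable* for $(\mu,d,m)$ if for all $S,L>0$ there is a constant $C$ with the following property. For every arm set and every $\epsilon>0$, there are $(\epsilon,\delta)$-optimal strategies, one for each $\delta$, that never pull more than $m$ distinct arms and satisfy

$$\limsup_{\delta\to0}\frac{\mathbb E_\theta\tau}{\log(1/\delta)}\le P\,T^*(\theta)+C\qquad\text{for all }\theta\in\Theta.$$

The *price* $\Pi_\mu(d,m)$ is the infimum of the achievable numbers, and is $\infty$ if there are none.

The constant $C$ plays the role of the additive term in Jun et al. (2021). It may depend on $c_\mu$, but not on the arm set, $K$, $\epsilon$ or $\theta$. The price therefore describes hard instances, for which $T^*(\theta)$ is large.

Throughout, $\ell=\log(2/\delta)$. For $P\ge1$ and $\gamma\in[1,\infty]$, we let

$$f(P,\gamma)=\Big(1-\sqrt{\gamma/P}\Big)_+^2,\qquad P^*(\beta,\gamma)=\inf\{P\ge1:\ f(P,\gamma)+(\beta-1)f(P,1)\ge1\},$$

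with $f(P,\infty)=0$ and $\inf\emptyset=\infty$.

## 3. The Proposed Algorithm

The algorithm has three main steps:

1. Draw a random basis and use it to estimate $\theta$.
2. Add $m-d$ arms suited to this estimate.
3. Verify a candidate arm using only the chosen arms.

Subsection 3.1 describes the distribution of the basis, and Subsection 3.2 gives the remaining details.

### 3.1. A Random Basis for the Exploratory Phase

The initial basis should remain useful whatever allocation turns out to be needed. In the next result, which is proved in Subsection 4.2, the numbers $\sigma_a$ stand for the unknown slopes.

**Proposition 1.** *Suppose that $m\ge d$, $\gamma\in[1,\infty)$ and $P\ge1$ satisfy (1). There is a probability distribution $\pi$ on bases with the following property. For every $n\in(0,\infty)^K$ and $\sigma\in[1/\gamma,1]^K$, there are allocations $n^B$, each supported on $B$ and at most $m-d$ other arms, such that*

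$$\sum_an^B_a\sigma_ax^a(x^a)^\top\succeq\sum_an_a\sigma_ax^a(x^a)^\top\ \text{ for every basis }B,\qquad \sum_B\pi_B|n^B|\le P|n|.$$

The distribution $\pi$ depends on neither $n$ nor $\sigma$, so it can be used before any data are collected.

### 3.2. The Algorithm

If some $\Theta_i$ is empty, arm $i$ can be returned without sampling. We assume from now on that this is not the case. For a basis $B$, define

$$V_B(\theta)=\min\{T_A(\theta):\ A\supseteq B,\ |A|\le m\}.$$

We have $1/T_A(\theta)=\max_i\max_w\min_{\theta'\in\Theta_i}\sum_aw_aD_a(\theta,\theta')$, where $w$ ranges over probability vectors on $A$. This expression is continuous in $\theta$. It is positive when $A\supseteq B$, as one sees by taking $i$ to be a best arm and $w$ to be uniform on $B$. Hence $V_B$ is continuous and bounded on $\Theta$.

The inputs include a slack $\eta>0$ and a number $P$ that satisfies (1) with $\gamma=k_\mu/c_\mu$. Ties are broken by a measurable rule.

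> **Algorithm 1.**
>
> 1. **Exploration.** Draw $B\sim\pi$ and pull each arm of $B$ $\lceil\sqrt\ell\,\rceil$ times. Let $\hat\theta$ minimize $\max_{a\in B}|\bar r_a-\mu(\theta^\top x^a)|$ over $\theta\in\Theta$, where $\bar r_a$ is the sample mean of arm $a$.
> 2. **Selection.** Find an allocation $n$ that attains $V_B(\hat\theta)$, and an arm $i$ that it certifies at $\hat\theta$.
> 3. **Verification.** Pull each arm $a$ another $\lceil(1+\eta)\ell n_a\rceil$ times. Let $\Lambda$ be the log-likelihood of these new observations. If $\Lambda(\hat\theta)-\Lambda(\theta')\ge\ell$ for all $\theta'\in\Theta_i$, return $i$.
> 4. **Fallback.** Otherwise, pull each arm of $B$ another $\lceil C_0\ell\rceil$ times. Estimate $\theta$ from these observations as in step 1, and return the best arm for this estimate.

The constant $C_0$ is chosen in the proof of Theorem 1. The division into exploration and verification is as in Karnin (2016), and step 3 is the split likelihood ratio test of Wasserman et al. (2020).

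## 4. Theoretical Analysis

Subsections 4.1 and 4.2 analyze Algorithm 1. Subsection 4.3 establishes the threshold at $2d$ arms, and Subsection 4.4 determines the limiting price.

### 4.1. $(\epsilon,\delta)$-Optimality of the Algorithm

**Theorem 1.** *For a suitable $C_0$ that does not depend on $\delta$, Algorithm 1 is $(\epsilon,\delta)$-optimal and pulls at most $m$ distinct arms.*

*Proof.* The bound on the number of arms holds by construction.

Condition on step 1. If step 3 returns a bad arm, then $\theta\in\Theta_i$, so $\Lambda(\hat\theta)-\Lambda(\theta)\ge\ell$. The likelihood ratio $e^{\Lambda(\hat\theta)-\Lambda(\theta)}$ has mean one. By Markov's inequality, this event has probability at most $e^{-\ell}=\delta/2$.

Since $B$ is a basis and $c_\mu>0$, there is $\zeta>0$ with the following property. If all sample means in step 4 are within $\zeta$ of their expectations, then all $K$ estimated mean rewards are accurate to within $\epsilon/3$, and the returned arm is not bad. By Chernoff's bound, the sample means fail this requirement with probability at most $2de^{-cC_0\ell}$, where $c>0$ is uniform over $\Theta$ and the finitely many bases. Since $\ell\ge\log2$, this is at most $e^{-\ell}$ when $C_0$ is large. ∎

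### 4.2. An Upper Bound on the Stopping Time

**Theorem 2.** *Suppose that $m\ge d$ and $P\ge1$ satisfy (1) with $\gamma=k_\mu/c_\mu$. Then Algorithm 1 satisfies*

$$\limsup_{\delta\to0}\frac{\mathbb E_\theta\tau}{\log(1/\delta)}\le(1+\eta)^3P\,T^*(\theta)+C\qquad\text{for all }\theta\in\Theta,$$

*where $C$ depends only on $\mu,S,L,d,P$ and $\eta$. Consequently, $\Pi_\mu(d,m)\le P$ whenever (1) holds with $\gamma=\gamma_\mu$.*

For the linear model, the price is thus at most $(1-\sqrt{(d-1)/m})^{-2}$ for all $m\ge d$. For every $\mu$, dropping the first term of (1) gives

$$\Pi_\mu(d,m)\le\bigg(1-\sqrt{\frac{d-1}{m-d}}\bigg)^{-2}\le4d^2\qquad(m\ge2d). \tag{3}$$

The proof needs two lemmas. In both, $u_1,\dots,u_K\in\mathbb R^d$, and $w$ is a positive probability vector with $\sum_aw_au_au_a^\top=I$. The first lemma is the lower barrier argument of Batson et al. (2012), started from an arbitrary matrix.

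**Lemma 1.** *Let $A\succ0$ satisfy $\operatorname{tr}A^{-1}\le\phi$. For every $s>0$ and integer $J\ge0$, there are indices $a_1,\dots,a_J$ such that*

$$A+s\sum_{j=1}^Ju_{a_j}u_{a_j}^\top\succeq\Big(\frac{J}{1/s+\phi}+\frac1\phi\Big)I.$$

*Proof.* Let $h=1/(1/s+\phi)$. Since $h\phi<1$, the matrix $G=(A-hI)^{-1}$ is positive definite. Let $y_i$ and $z_i$ be corresponding eigenvalues of $A^{-1}$ and $G$, so that $z_i-y_i=hy_iz_i$. Put $\Delta=\operatorname{tr}G-\operatorname{tr}A^{-1}=h\sum_iy_iz_i$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}G^2-\Delta/h=h\sum_iy_iz_i^2\ge h^2\sum_iy_i\sum_iy_iz_i^2\ge\Delta^2.$$

Therefore $\operatorname{tr}G^2\ge\Delta(1/s+\phi+\Delta)\ge\Delta(1/s+\operatorname{tr}G)$. Averaging over $w$ shows that some $u=u_a$ satisfies $u^\top G^2u\ge\Delta(1/s+u^\top Gu)$. The Sherman–Morrison formula then gives

$$\operatorname{tr}(A-hI+suu^\top)^{-1}\le\operatorname{tr}G-\Delta\le\phi.$$

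After $J$ such steps, $A-JhI+s\sum_ju_{a_j}u_{a_j}^\top$ is positive definite and its inverse has trace at most $\phi$. It is therefore at least $I/\phi$. ∎

The barrier argument may select linearly dependent vectors, which would not identify $\theta$. The next lemma gives the bound we need with a true basis. It uses a determinant exchange argument, as is common in D-optimal design (e.g., Madan et al. 2019). Only exchanges that preserve independence are allowed, and we compensate by working along a flag of subspaces.

**Lemma 2.** *Let $z>0$. Among all bases, let $B$ maximize $\det(zI+M)$, where $M=\sum_{a\in B}u_au_a^\top$. Then $\phi=\operatorname{tr}(zI+M)^{-1}$ satisfies $z\phi(1+\phi)\le d$.*

*Proof.* Let $G=(zI+M)^{-1}$. For $j\in B$, let $G_j=(zI+M-u_ju_j^\top)^{-1}\succeq G$ and $q_j=u_j^\top G_ju_j$. Relabel so that $B=\{1,\dots,d\}$ and $q_1\ge\dots\ge q_d>0$. Put $y_j=1/(1+q_j)=1-u_j^\top Gu_j$. Then $\sum_jy_j=d-\operatorname{tr}(GM)=z\phi$.

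Let $W_j=\operatorname{span}(u_1,\dots,u_j)$. Say that arm $a$ has *level* $j$ if $u_a\in W_j\setminus W_{j-1}$, and let $p_j$ be the total $w$-weight of level $j$. If $a$ has level $j$, then replacing $j$ by $a$ yields a basis. The maximality of $B$ and the matrix determinant lemma give

$$u_a^\top Gu_a\le u_a^\top G_ju_a\le q_j. \tag{4}$$

Fix $l$. Let $Q$ be the orthogonal projection onto $U=W_{l-1}^\perp$, and let $N=zI_U+\sum_{j\ge l}(Qu_j)(Qu_j)^\top$ be the compression of $zI+M$ to $U$. We have $u^\top Gu=\max_v\{2u^\top v-v^\top(zI+M)v\}$. Restricting $v$ to $U$ shows that

$$u^\top Gu\ge(Qu)^\top N^{-1}Qu\qquad\text{for all }u. \tag{5}$$

Only arms of level at least $l$ have $Qu_a\ne0$. Averaging (4) and (5) over these arms gives $\sum_{j\ge l}p_jq_j\ge\operatorname{tr}N^{-1}$. A second use of (5) gives

$$z\operatorname{tr}N^{-1}=\dim U-\sum_{j\ge l}(Qu_j)^\top N^{-1}Qu_j\ge\sum_{j\ge l}y_j.$$

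Hence $z\sum_{j\ge l}p_jq_j\ge\sum_{j\ge l}y_j$ for every $l$. Multiply this inequality by $1/q_l-1/q_{l-1}\ge0$, where $1/q_0=0$, and sum over $l$. By Jensen's inequality,

$$z\ge z\sum_jp_j\ge\sum_j\frac{y_j}{q_j}=\sum_j\frac{y_j^2}{1-y_j}\ge\frac{(z\phi)^2}{d-z\phi}.$$

Rearranging proves the claim. ∎

These lemmas produce a good basis for a known target. To make the basis independent of the target, we show that the cost they guarantee is a concave function of the target.

*Proof of Proposition 1.* Let $J=m-d$, $H(n)=\sum_an_ax^a(x^a)^\top$ and $M_B=\sum_{a\in B}x^a(x^a)^\top$. For $t\ge0$ and $s,b>0$, call $(t,s,b)$ *sufficient* for $(B,n)$ if

$$\frac{J}{|n|/s+\phi}+\frac1\phi-b\ge1,\qquad\text{where }\ \phi=\operatorname{tr}\big[H(n)(tM_B+bH(n))^{-1}\big]. \tag{6}$$

The *cost* of the triple is $\gamma dt+Js$. Let $c_B(n)$ be the infimum of the costs of sufficient triples. It is finite, because $\phi\to0$ as $t\to\infty$.

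The map $H\mapsto\operatorname{tr}[H(tM_B+bH)^{-1}]$ is nondecreasing and concave on positive definite matrices. Indeed, it is the trace of the nondecreasing concave function $x/(t+bx)$ applied to $M_B^{-1/2}HM_B^{-1/2}$.

*Step 1: a sufficient triple yields an allocation.* Let $H_\sigma=\sum_an_a\sigma_ax^a(x^a)^\top\preceq H(n)$. Apply Lemma 1 with step size $s/|n|$ and

$$u_a=\sqrt{|n|\sigma_a}\,H_\sigma^{-1/2}x^a,\qquad w_a=n_a/|n|,\qquad A=H_\sigma^{-1/2}(tM_B+bH_\sigma)H_\sigma^{-1/2}.$$

Monotonicity gives $\operatorname{tr}A^{-1}\le\phi$. By (6), we obtain

$$tM_B+s\sum_{j=1}^J\sigma_{a_j}x^{a_j}(x^{a_j})^\top\succeq H_\sigma.$$

Put mass $\gamma t$ on each arm of $B$, and add mass $s$ for each $a_j$. Since $\gamma\sigma_a\ge1$, this allocation satisfies the required matrix inequality, and its mass is the cost of the triple. The allocations that satisfy the matrix inequality and the support constraint form a closed set that excludes zero. Hence there is one, $n^B$, with $0<|n^B|\le c_B(n)$.

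*Step 2: $c_B$ is concave on $(0,\infty)^K$.* Scaling $n,t,s$ by a common factor leaves (6) unchanged, so $c_B$ is homogeneous of degree one. For a fixed triple, $\phi$ is positive and concave in $n$, so the left side of (6) is convex in $n$. The set of $n$ for which the triple is not sufficient is therefore convex.

Intersecting over all triples of cost less than one shows that $\{n:c_B(n)\ge1\}$ is convex. This set contains $n/c_B(n)$ and $n'/c_B(n')$, and hence $(n+n')/(c_B(n)+c_B(n'))$. Thus $c_B$ is superadditive, and so it is concave.

*Step 3: if $|n|=1$, then $\min_Bc_B(n)\le P$.* Condition (1) forces $P>1$. Take

$$s=\sqrt P-1,\qquad t=\big(\sqrt{P/\gamma}-1\big)_+,\qquad b=d/(1+t).$$

If $t=0$, then $\phi=1$ for every basis. If $t>0$, apply Lemma 2 with $u_a=H(n)^{-1/2}x^a$, $w=n$ and $z=b/t$. It gives a basis with $b\phi(1+t\phi)\le d=b(1+t)$, so again $\phi\le1$.

Our choices satisfy $t/(1+t)=\gamma t/P+f(P,\gamma)$ and $s/(1+s)=s/P+f(P,1)$. By (1), the left side of (6) is therefore at least

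$$\frac{Js}{1+s}+\frac{dt}{1+t}-(d-1)\ \ge\ \frac{\gamma dt+Js}{P}=:g.$$

Condition (1) also forces $t>0$ or $J>0$, so $g>0$. Dividing $(t,s,b)$ by $g$ divides both the cost and the left side of (6) by $g$. The result is a sufficient triple of cost $P$.

*Step 4: separation.* Consider the vectors $y$, indexed by bases, for which some positive $n$ of mass one satisfies $y_B\le c_B(n)-P$ for all $B$. This set is convex by Step 2, and it misses the open positive orthant by Step 3. A separating hyperplane gives a probability vector $\pi$ with $\sum_B\pi_Bc_B(n)\le P$ for all such $n$. Homogeneity and Step 1 complete the proof. ∎

*Proof of Theorem 2.* We first pass from information matrices to divergences. Choose $\rho>0$ such that $\dot\mu(z)\le(1+\eta)\dot\mu(z')$ whenever $z,z'\in[-SL,SL]$ and $|z-z'|\le\rho$. Let $\lambda=2dk_\mu/(c_\mu\rho)^2$.

Let $B_0$ be a basis of largest absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, every feature vector has coefficients in $[-1,1]$ in this basis. Hence

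$$\max_a(v^\top x^a)^2\le d\sum_{a\in B_0}(v^\top x^a)^2\qquad\text{for all }v. \tag{7}$$

Fix $\theta$, and let $n^*$ certify arm $i$ at $\theta$ with mass $T^*(\theta)$. Apply Proposition 1 with

$$n=(1+\eta)^2n^*+\lambda\mathbf 1_{B_0}+\mathbf 1/K,\qquad\sigma_a=\dot\mu(\theta^\top x^a)/k_\mu.$$

Write $\mathcal I(n)=\sum_an_a\dot\mu(\theta^\top x^a)x^a(x^a)^\top$, so that $\mathcal I(n^B)\succeq\mathcal I(n)$. Let $\theta'\in\Theta_i$ and $v=\theta'-\theta$. If $\max_a|v^\top x^a|\le\rho$, then (2) gives

$$\sum_an^B_aD_a(\theta,\theta')\ge\frac{v^\top\mathcal I(n^B)v}{2(1+\eta)}\ge\frac{1+\eta}2\,v^\top\mathcal I(n^*)v\ge\sum_an^*_aD_a(\theta,\theta')\ge1.$$

Otherwise, (2) and (7) give

$$\sum_an^B_aD_a(\theta,\theta')\ge\frac{c_\mu}{2k_\mu}v^\top\mathcal I(n^B)v\ge\frac{c_\mu^2\lambda\rho^2}{2k_\mu d}=1.$$

Thus $n^B$ certifies $i$, and

$$\sum_B\pi_BV_B(\theta)\le P\big((1+\eta)^2T^*(\theta)+\lambda d+1\big). \tag{8}$$

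Now condition on $B$ and let $\delta\to0$. Step 1 uses $o(\ell)$ pulls, and $\hat\theta\to\theta$ in probability. Since $V_B$ is bounded and continuous, step 3 uses $(1+\eta)V_B(\theta)\ell+o(\ell)$ pulls in expectation.

Let $N_a=O(\ell)$ and $\bar r_a$ be the counts and sample means in step 3. Then

$$\Lambda(\hat\theta)-\Lambda(\theta')=\sum_aN_aD_a(\hat\theta,\theta')+\sum_aN_a\big(\bar r_a-\mu(\hat\theta^\top x^a)\big)(\hat\theta-\theta')^\top x^a.$$

The first sum is at least $(1+\eta)\ell$ for every $\theta'$ tested in step 3. By Chebyshev's inequality and the consistency of $\hat\theta$, the second sum is $o(\ell)$ in probability, uniformly over $\theta'\in\Theta$. Step 4 is therefore reached with probability $o(1)$, and contributes $o(\ell)$ expected pulls. Averaging over $B$ and using (8) proves the theorem with $C=(1+\eta)P(\lambda d+1)$. ∎

### 4.3. The Threshold at $2d$ Arms

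**Theorem 3.** *Suppose that $z^2\dot\mu(z)\to0$ as $z\to-\infty$, as in the logistic and Poisson models. For every $d\ge2$, the price $\Pi_\mu(d,m)$ is finite if and only if $m\ge2d$.*

Both of our lower bounds use the following version of the standard change-of-measure argument. From here on, $N_a$ is the total number of pulls of arm $a$. We generate the rewards and the strategy's random choices from a sequence of uniform variables that is independent of $\theta$, and call this sequence the *seed*.

**Lemma 3.** *Consider $(\epsilon,\delta)$-optimal strategies for a fixed arm set and tolerance. Let $\nu$ be a measure on $\Theta$ of mass at most one, let $T>0$, and associate a finite set $\mathcal N_\theta\subset\Theta$ with each $\theta$. Suppose that, for every $\delta$, there is an event $\mathcal H$ with $\int\mathbb P_\theta(\mathcal H)\,d\nu\ge\alpha$ on which some $\theta'\in\mathcal N_\theta$ makes the returned arm bad and satisfies*

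$$\sum_aN_aD_a(\theta,\theta')\le\tau/T.$$

*If $\limsup_{\delta\to0}\mathbb E_\theta\tau/\ell\le U$ for $\nu$-almost every $\theta$, then $U\ge\alpha T$.*

*Proof.* Fix $\theta$ and $\eta\in(0,1)$. Under $\mathbb P_\theta$, the log-likelihood ratio of $\theta$ against $\theta'$, minus the accumulated divergence, is a martingale with bounded conditional variances. By Doob's inequality, with probability $1-O(1/\ell)$ it stays below $\eta\ell/2$ up to time $T\ell$, for all $\theta'\in\mathcal N_\theta$.

Suppose that this happens, that $\mathcal H$ occurs, and that $\tau\le(1-\eta)T\ell$. Then some $\theta'\in\mathcal N_\theta$ makes the returned arm bad and has log-likelihood ratio at most $(1-\eta/2)\ell$. Changing measure gives

$$\mathbb P_\theta\big(\mathcal H,\ \tau\le(1-\eta)T\ell\big)\le|\mathcal N_\theta|\,e^{(1-\eta/2)\ell}\delta+O(1/\ell)\to0.$$

By bounded convergence, $\liminf\int\mathbb E_\theta\min(\tau/\ell,T)\,d\nu\ge(1-\eta)\alpha T$. By the reverse Fatou lemma, the left side is at most $U$. Now let $\eta\to0$. ∎

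*Proof of Theorem 3.* Finiteness for $m\ge2d$ is (3). Suppose that $m<2d$ and that $P$ is achievable.

Fix $\lambda>1$. Take the $2d$ arms $e_j$ and $-\lambda e_j$, $j\le d$, with $L=\lambda$ and $S=2\sqrt d$. Let $\nu$ be uniform on $\{1,-1/\lambda\}^d$. Under each such $\theta$, one arm of the $j$th pair has linear predictor $1$, and we call it *upper*. The other, *lower*, arm has linear predictor $-\lambda$ or $-1/\lambda$. Let $c$ and $k$ be the minimum and maximum of $\dot\mu$ on $[0,2]$, and let $\epsilon$ be small.

If $\theta'$ moves every upper predictor by at most $\epsilon/(3k)$, then the lower predictors remain negative and no upper arm is bad for $\theta'$. If it moves some upper predictor by more, that arm has divergence at least $c\epsilon^2/(18k^2)$. This follows from (2), because the divergence grows with the displacement in each direction. Equal masses on the upper arms therefore give

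$$T^*(\theta)\le18dk^2/(c\epsilon^2).$$

Let $\mathcal H$ be the event that some upper arm is never pulled. Fix the seed. When the strategy first pulls an arm of pair $j$, nothing it has seen depends on $\theta_j$, so we may choose $\theta_j$ to make that arm lower. Under the resulting parameter, reaching all upper arms would take $2d$ distinct arms. For each seed, $\mathcal H$ therefore occurs for at least one of the $2^d$ parameters, so we may take $\alpha=2^{-d}$.

Suppose that the upper arm of pair $j$ is never pulled. Multiplying $\theta_j$ by $1+\epsilon/c$ makes every other arm bad, and multiplying it by $1-\epsilon/c$ makes this arm bad. One of these two alternatives makes the returned arm bad. Among the pulled arms, only the lower arm of pair $j$ is affected. By (2), for small $\epsilon$ its divergence is at most $\omega\epsilon^2/c^2$, where

$$\omega=\max\{\lambda^2\dot\mu(-\lambda),\ \lambda^{-2}\dot\mu(-1/\lambda)\}.$$

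Lemma 3 yields

$$\frac{18Pdk^2}{c\epsilon^2}+C\ge\frac{2^{-d}c^2}{\omega\epsilon^2}.$$

Since $C$ does not depend on $\epsilon$, letting $\epsilon\to0$ gives $P\ge2^{-d}c^3/(18dk^2\omega)$. This is a contradiction, because $\omega\to0$ as $\lambda\to\infty$. ∎

### 4.4. A Matching Lower Bound on the Stopping Time

**Theorem 4.** *Suppose that $\dot\mu(z)\to\inf_{\mathbb R}\dot\mu$ as $|z|\to\infty$. Then, for every $\beta>1$,*

$$\lim_{d\to\infty}\Pi_\mu\big(d,\lfloor\beta d\rfloor\big)=P^*(\beta,\gamma_\mu).$$

The hypothesis holds for the linear model, where $\gamma_\mu=1$, and for the logistic model, where $\gamma_\mu=\infty$. Every intermediate ratio also occurs. The choice $\psi(z)=\log(1+e^z)+cz^2/2$ describes the sum of a binary and a Gaussian response, and has $\gamma_\mu=1+1/(4c)$.

The hard instance has random features. We show that almost all of the first $d$ arms land in the tails of $\mu$, and that every weighting of the chosen arms leaves some direction poorly measured. We first collect the published results that we use.

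**Lemma 4.**

(a) *(Gaussian concentration; see Davidson and Szarek 2001.) If $F$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/(2\kappa^2)}$ for all $t\ge0$.*

(b) *(Gordon's bound; see Davidson and Szarek 2001.) The smallest singular value of an $N\times q$ standard Gaussian matrix, $N\ge q$, has mean at least $\sqrt N-\sqrt q$.*

(c) *(Marchenko and Pastur 1967, Silverstein and Bai 1995.) Let $g_1,\dots,g_N$ be independent $\mathsf N(0,I_q)$ vectors, with $q\to\infty$ and $N/q\to b>0$. Let the deterministic numbers $t_a\in[0,W]$ have empirical distribution converging to $H$. Then the spectral distribution of $q^{-1}\sum_at_ag_ag_a^\top$ converges weakly in probability to a law $\varrho$ on $[0,\infty)$. Its transform $u(s)=\int(\lambda+s)^{-1}d\varrho(\lambda)$ satisfies*

$$-s=b\int\frac{t}{1+tu(s)}\,dH(t)-\frac1{u(s)}\qquad(s>0). \tag{9}$$

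The next lemma combines (a) and (c) with a union bound.

**Lemma 5.** *Fix $b\ge1$ and $\eta\in(0,1)$. Let $g_1,\dots,g_N$ be independent $\mathsf N(0,I_q)$ vectors, with $N\le q^3$. With probability tending to one as $q\to\infty$,*

$$\lambda_{\min}\Big(\sum_{a\in A}w_ag_ag_a^\top\Big)\le\sum_{a\in A}w_a(y_a+\eta)$$

*for all sets $A$ with $|A|\le bq$ and all $w,y\in\mathbb R_+^A$ with $\sum_{a\in A}(1-\sqrt{y_a})_+^2\le q$.*

*Proof.* Let $\eta'=\eta/3$ and

$$E_q(w)=\sup_{u>0}\Big[\sum_a\frac{w_a}{1+uw_a}-\frac qu\Big]\ge0.$$

This function is homogeneous of degree one, nondecreasing, and 1-Lipschitz for the $\ell_1$ norm. The inequality $x/(1+x)\le yx+(1-\sqrt y)_+^2$, valid for $x,y\ge0$, shows that $E_q(w)\le\sum_aw_ay_a$. It suffices to prove that $\lambda_{\min}\le E_q(w)+3\eta'$ for all $A$ and all $w$ of mass one.

*Step 1: fixed, bounded weights.* Fix $W$. We claim that there is $c>0$ such that, for large $q$ and any fixed vector $w$ of $\lceil2bq\rceil$ weights in $[0,W/q]$,

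$$\mathbb P\big(\lambda_{\min}\ge E_q(w)+\eta'\big)\le e^{-cq^2}. \tag{10}$$

Let $\lambda_i$ be the eigenvalues of $\sum_aw_ag_ag_a^\top$, and put

$$F=\frac1q\sum_{i=1}^q\Big(\sqrt{E_q(w)+\eta'}-\sqrt{\lambda_i}\Big)_+.$$

The event in (10) is $\{F=0\}$. The vector of singular values of a matrix is 1-Lipschitz for the Frobenius norm, so $F$ is $(\sqrt W/q)$-Lipschitz in the Gaussian entries. By Lemma 4(a), it suffices to show that $\mathbb EF$ is bounded away from zero, uniformly in $w$.

If it is not, take a sequence with $q\to\infty$ along which $\mathbb EF\to0$ and the empirical distribution of the numbers $qw_a$ converges to some $H$. Apply Lemma 4(c) with $2b$ in place of $b$, and let $\lambda_0$ be the left endpoint of the support of $\varrho$. The function $u(s)$ is positive and real-analytic on $(-\lambda_0,\infty)$, so (9) extends to this interval. Letting $s\downarrow-\lambda_0$ gives

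$$\lambda_0\le\sup_{u>0}\Big[2b\int\frac t{1+tu}\,dH(t)-\frac1u\Big]\le\liminf E_q(w).$$

Hence $\liminf\mathbb EF\ge\int(\sqrt{\lambda_0+\eta'/2}-\sqrt\lambda)_+\,d\varrho>0$, a contradiction.

*Step 2: all weights.* Call $a$ *heavy* if $w_a>4/(\eta'q)$. There are $j\le\eta'q/4$ heavy indices, so $q'=q-j\ge q/2$. Discard the heavy weights, and round the others up to multiples of $\eta'/(bq)$. The resulting vector $w'$ has mass at most $1+\eta'\le2$ and entries at most $W/q'$, where $W=4/\eta'+1$.

There are $e^{O(q\log q)}$ possibilities for $A$, the heavy set and $w'$. Fix one of them, and project the other vectors of $A$ onto the orthogonal complement of the heavy vectors. Conditionally on the heavy vectors, the projections are independent standard Gaussian vectors in dimension $q'$. We apply (10) in this dimension, padding with zero weights, and take a union bound. With probability tending to one, $\lambda_{\min}\le E_{q'}(w')+\eta'$ for all $A$ and $w$.

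The bracket defining $E_{q'}(w')$ is negative unless $u\ge q/4$. Therefore $E_{q'}(w')\le E_q(w')+4j/q\le E_q(w)+2\eta'$, which completes the proof. ∎

The last lemma shows that arms with a moderate linear predictor are hard to find before almost all of $\theta$ is known, even from noiseless observations.

**Lemma 6.** *Let $g_1,\dots,g_{p^2}$ be independent $\mathsf N(0,I_p)$ vectors, let $h=\lceil\sqrt p\,\rceil$, and fix $R>0$. With probability tending to one as $p\to\infty$, these vectors have the following property.*

*Let $\vartheta\sim\mathsf N(0,I_p)$. Choose $v_1,\dots,v_{p-h}\in\mathbb R^p$ sequentially, where $v_j$ is a function of an independent seed and $\vartheta^\top v_1,\dots,\vartheta^\top v_{j-1}$. Then the expected number of indices $a$ with $g_a\in\{v_1,\dots,v_{p-h}\}$ and $|\vartheta^\top g_a|\le R$ is at most $16Rp^{3/4}$.*

*Proof.* Call $g_a$ *close* to a subspace if its distance from that subspace is at most $\sqrt h/4$. With probability tending to one, no $g_a$ is close to $\{0\}$.

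Let $G$ be a matrix whose rows are $4p$ given vectors $g_a$. Let $\Phi=\min_Q\|GQ\|_F$, where $Q$ ranges over orthogonal projections of rank $h$. The function $\Phi$ is 1-Lipschitz, and $\mathbb E\Phi\ge\sqrt{hp}$ by Lemma 4(b). If all rows are close to one subspace of codimension at least $h$, then $\Phi\le\sqrt{hp}/2$. By Lemma 4(a), this has probability at most $e^{-hp/8}$. There are at most $p^{8p}$ choices of rows. So, with probability tending to one, fewer than $4p$ vectors are close to any one such subspace.

Fix vectors with these two properties. Let $W_j=\operatorname{span}(v_1,\dots,v_j)$, and let $A_j$ be the set of indices of vectors close to $W_j$. These sets increase, $A_0=\emptyset$, and $|A_{p-h}|<4p$. Every chosen $g_a$ has its index in $A_{p-h}$.

Condition on the seed and the first $j-1$ observations. This determines $A_{j-1}$ and $A_j$, while the projection of $\vartheta$ onto $W_{j-1}^\perp$ remains standard Gaussian. For $a\in A_j\setminus A_{j-1}$, the variable $\vartheta^\top g_a$ is thus conditionally Gaussian with standard deviation at least $\sqrt h/4$. It lies in $[-R,R]$ with conditional probability at most $4R/\sqrt h$. Summing over $j$ and $a$ gives the bound $16Rp/\sqrt h\le16Rp^{3/4}$. ∎

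*Proof of Theorem 4.* Write $P^*=P^*(\beta,\gamma_\mu)$ and $m=\lfloor\beta d\rfloor\ge\beta d-1$. If $P^*$ is finite, it satisfies (1) with $\gamma=\gamma_\mu$. Theorem 2 then gives $\Pi_\mu(d,m)\le P^*$ for every $d$.

For the lower bound, fix $P\in[1,P^*)$ and $\eta\in(0,1/4)$. The hypothesis implies that $k=\sup_{\mathbb R}\dot\mu$ is finite and that $\gamma_R=k/\sup_{|z|>R}\dot\mu(z)$ tends to $\gamma_\mu$. Choose $R$ such that

$$f(P,\gamma_R)+(\beta-1)f(P,1)<1. \tag{11}$$

*Step 1: the random features.* Let $p=d-1$, and draw $g_1,\dots,g_{p^2}$ and $\vartheta$ independently from $\mathsf N(0,I_p)$. Put $z_a=\vartheta^\top g_a$, and let $v_\perp$ denote the projection of $v$ onto $\vartheta^\perp$. Given $\vartheta$ and all the $z_a$, the vectors $(g_a)_\perp$ are independent standard Gaussian vectors in $\vartheta^\perp$. The following properties hold with probability tending to one as $d\to\infty$.

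(i) We have $1-\eta\le\|\vartheta\|/\sqrt p\le1+\eta$.

(ii) There is a nonempty set $I$ such that $\dot\mu(z_a)\ge(1-\eta)k$ for $a\in I$, and $|I|^{-1}\sum_{a\in I}(v^\top g_a)^2\ge(1-\eta)\|v_\perp\|^2$ for all $v$.

(iii) The vectors $(g_a)_\perp$ satisfy the conclusion of Lemma 5 with $q=p-1$ and $b=2\beta$.

Only (ii) needs an argument. Fix an interval on which $\dot\mu\ge(1-\eta)k$, and let $I$ consist of the indices with $z_a$ in this interval. With probability tending to one, $|I|$ is at least a constant multiple of $p^{3/2}$. Project the vector $(v^\top g_a)_{a\in I}$ orthogonally to $(z_a)_{a\in I}$. This removes the contribution of $v-v_\perp$, and leaves an $(|I|-1)\times(p-1)$ standard Gaussian matrix applied to $v_\perp$. Parts (a) and (b) of Lemma 4 now give (ii).

Take $d$ large. By Fubini's theorem, we can fix vectors $g_a$ that span $\mathbb R^p$, have norms at most $\sqrt{2p}$, and have the property in Lemma 6, and for which (i)–(iii) hold on a set $\mathcal G$ of values of $\vartheta$ of Gaussian measure at least $1-\eta/2$.

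*Step 2: the instance.* Let $\xi>0$ be small, and let $\mathcal V$ be a finite $\xi^2$-net of the unit sphere of $\mathbb R^p$. The arms are the *probes* $(0,g_a)$ and the *candidates* $(1,\xi v)$, $v\in\mathcal V$. Set

$$\theta=(4p,\vartheta),\qquad S=5p,\qquad L=\sqrt{2p},\qquad\epsilon=\tfrac12\dot\mu(4p)\sqrt p\,\xi^3,\qquad T_0=\frac2{kp\xi^2}.$$

Let $\nu$ be the law of $\theta$ restricted to $\vartheta\in\mathcal G$. Neither $S$ nor $L$ depends on $\xi$. Below, $o(1)$ and $O(\cdot)$ refer to $\xi\to0$ with $d$ fixed, uniformly over $\mathcal G$. A bar denotes normalization to unit length.

Consider $\theta'=(\theta_0',\vartheta')$ within $O(\sqrt\xi)$ of $\theta$. Under $\theta'$, the probes have predictors below $3p$ and the candidates have predictors $4p+o(1)$, so every probe is bad. Since $v^\top\vartheta'=\|\vartheta'\|(1-\|v-\bar\vartheta'\|^2/2)$, the gap of candidate $v$ divided by $\epsilon$ equals

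$$(1+o(1))\,\frac{\|\vartheta\|}{\sqrt p}\cdot\frac{\|v-\bar\vartheta'\|^2-O(\xi^4)}{\xi^2}.$$

By (i), for small $\xi$,

$$v\text{ is not bad if }\|v-\bar\vartheta'\|\le(1-\eta)\xi,\qquad v\text{ is bad if }\|v-\bar\vartheta'\|\ge(1+\eta)\xi. \tag{12}$$

*Step 3: the benchmark.* Spread mass $(1-\eta)^{-8}T_0$ evenly over the probes in $I$. Add mass $1/\xi$ on every probe and on one candidate, and call the resulting allocation $n$.

Suppose that $\theta'\in\Theta$ satisfies $\sum_an_aD_a(\theta,\theta')<1$. By (2), the added masses force $\|\theta'-\theta\|=O(\sqrt\xi)$. Then (2) and (ii) give $\|(\vartheta'-\vartheta)_\perp\|\le(1+o(1))(1-\eta)^3\xi\sqrt p$. By (i), it follows that $\|\bar\vartheta'-\bar\vartheta\|\le(1+o(1))(1-\eta)^2\xi$. By (12), the candidate nearest to $\bar\vartheta$ is not bad for $\theta'$. Hence $n$ certifies this candidate, and

$$T^*(\theta)\le(1-\eta)^{-8}T_0+O(1/\xi). \tag{13}$$

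*Step 4: the arms that a strategy finds.* Consider an $(\epsilon,\delta)$-optimal strategy that pulls at most $m$ distinct arms. Call a probe *central* if $|z_a|\le R$. Let $\mathcal H$ be the event that at most $p^{7/8}$ of the first $p-h$ distinct arms pulled are central probes, where $h=\lceil\sqrt p\,\rceil$.

Each new arm is a function of the seed and the predictors of the arms already pulled. We may therefore apply Lemma 6, with $v_j$ equal to the last $p$ coordinates of the $j$th distinct arm, or zero if there is no such arm. By Markov's inequality,

$$\int\mathbb P_\theta(\mathcal H)\,d\nu\ge1-\eta/2-16Rp^{-1/8}\ge1-\eta.$$

Let $A$ be the set of probes pulled, and put $y_a=k/(P\dot\mu(z_a))$. The quantity $(1-\sqrt{y_a})_+^2$ is at most $f(P,1)$ for a central probe, and at most $f(P,\gamma_R)$ for any other probe. On $\mathcal H$, at most $m-p+h+p^{7/8}$ probes in $A$ are central. Hence

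$$\sum_{a\in A}(1-\sqrt{y_a})_+^2\le m\,f(P,\gamma_R)+\big(m-p+h+p^{7/8}\big)\big(f(P,1)-f(P,\gamma_R)\big).$$

Divided by $p$, the right side tends to the left side of (11) as $d\to\infty$. It is therefore at most $p-1$ for large $d$.

*Step 5: a poorly measured direction.* Apply (iii) with $w_a=N_a\dot\mu(z_a)$. On $\mathcal H$, there is a unit vector $u\perp\vartheta$ with

$$\sum_{a\in A}N_a\dot\mu(z_a)(u^\top g_a)^2\le k(1/P+2\eta)\,\tau. \tag{14}$$

The second $\eta$ allows us to take $u$ from a finite net of the unit sphere of $\vartheta^\perp$ that depends on neither $\delta$ nor the history.

Let $\mathcal N_\theta$ consist of the parameters $\big(4p,\ \vartheta\pm(1+2\eta)\xi\|\vartheta\|u\big)$, with $u$ in this net. For each $u$, the two normalized vectors $\bar\vartheta'$ are more than $2(1+\eta)\xi$ apart when $\xi$ is small. By (12), every arm is bad for at least one of these two parameters. For either of them, a candidate has divergence $O(\xi^4)$. For the vector $u$ in (14), it follows from (2) and (i) that

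$$\sum_aN_aD_a(\theta,\theta')\le(1+2\eta)^4(1/P+3\eta)\,\tau/T_0$$

for small $\xi$.

Now let $P'$ be achievable for $(\mu,d,m)$. Lemma 3 and (13) give

$$P'\big((1-\eta)^{-8}T_0+O(1/\xi)\big)+C\ \ge\ \frac{(1-\eta)\,T_0}{(1+2\eta)^4(1/P+3\eta)}.$$

The constant $C$ does not depend on $\xi$. Dividing by $T_0$ and letting $\xi\to0$ shows that, for all large $d$,

$$\Pi_\mu(d,m)\ge\frac{(1-\eta)^9}{(1+2\eta)^4(1/P+3\eta)}.$$

Take the lower limit in $d$, and then let $\eta\to0$ and $P\uparrow P^*$. ∎

## 5. Numerical Results

This section evaluates the formulas above and involves no simulation. If $\beta>2$ and $\gamma\ge(1-(\beta-1)^{-1/2})^{-2}$, then $P^*(\beta,\gamma)$ equals this last expression. For all other finite $\gamma$, solving a quadratic equation gives

$$P^*(\beta,\gamma)=\Bigg(1+\frac{\sqrt\gamma+\sqrt{(2-\beta)\gamma+2(\beta-1)\sqrt\gamma}}{\beta-1}\Bigg)^2.$$

**Table 1.** The limiting price $P^*(\beta,\gamma)$.

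| Slope ratio | $m=1.5d$ | $m=2d$ | $m=3d$ | $m=5d$ | $m=10d$ |
|---|---|---|---|---|---|
| $\gamma=1$ (linear) | 29.7 | 11.7 | 5.6 | 3.3 | 2.14 |
| $\gamma=4$ | 81 | 25 | 9 | 4 | 2.25 |
| $\gamma=16$ | 253.7 | 61.3 | 11.7 | 4 | 2.25 |
| $\gamma=\infty$ (logistic) | $\infty$ | $\infty$ | 11.7 | 4 | 2.25 |

For $1<\beta\le2$, the limiting price grows linearly in the slope ratio. For $\beta>2$, it stops growing at a finite slope ratio. The logistic price at $m=2d$ is finite in each dimension, by Theorem 3, but it diverges as $d$ grows.

One drug design experiment in Kazerouni and Wein (2019) uses logistic rewards with $d=20$. In that dimension, no finite price can be guaranteed over all libraries with 39 compounds. By (3), the price is at most 10.4 with 60 compounds, 3.9 with 100, and 2.2 with 200, however large the library is.

## 6. Conclusion

We have quantified the tradeoff between the number of compounds made and the number of assays run in a generalized linear bandit. Condition (1) has a simple reading. To reach price $P$, the chosen arms must supply about $d$ units in total. An arm chosen after $\theta$ is known supplies $(1-\sqrt{1/P})^2$, whereas each of the $d$ arms needed to learn $\theta$ supplies only $(1-\sqrt{\gamma/P})_+^2$. In the logistic model, these first $d$ arms supply nothing in the worst case.

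Our results concern the limit $\delta\to0$, and the price is determined exactly only as $d\to\infty$. For Poisson rewards, we have the threshold and the upper bound (3), but no matching constant. We also make no claim that Algorithm 1 runs in polynomial time, since $\pi$ comes from a separation argument and step 2 searches over sets of arms. An efficient version with guarantees at moderate confidence remains to be found.
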